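\documentclass[a4paper]{article}

\usepackage{geometry}
\usepackage[UKenglish]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label={\upshape(\roman*)}}

\newcommand{\dep}[1]{{=}(#1)}
\newcommand{\cvee}{\varovee}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\ngt}{\mathsf{neg}}
\newcommand{\dpa}{\mathsf{dep}}
\newcommand{\frag}{\mathcal{L}}
\newcommand{\sat}[1]{\mathcal{T}_{#1}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\sol}{\mathrm{Sol}}
\newcommand{\cl}[1]{\ensuremath{\mathsf{#1}}}
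\newcommand{\ET}{\textnormal{\textsc{EnumTeam}}}
\newcommand{\ETS}{\textnormal{\textsc{EnumTeamSize}}}
\newcommand{\Try}{\textnormal{\textsc{Try}}}
\newcommand{\Tick}{\textnormal{\textsc{Tick}}}

\title{Enumeration Complexity of\\ Propositional Dependence Logic without Coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meier and Reinbold enumerate the satisfying teams of polynomially bounded size of a Poor Man's propositional dependence logic formula with polynomial delay.
They use that such formulas are invariant under flipping bits and can be checked on pairs of assignments (coherence).
We ask whether efficient model checking is needed at all, and show that it is not.
For polynomially bounded teams, and using exponential space, polynomial delay is possible for all formulas without literals, although their model checking problem is \cl{NP}-hard with split junction and \cl{PSPACE}-hard with classical disjunction and intuitionistic implication.
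The same algorithm handles the conjunction-free fragment, which was left open.
We then classify all $128$ fragments given by seven operators, again for polynomially bounded teams.
Seventy of them admit polynomial delay.
Four admit incremental delay and a total time quadratic in the number of solutions, and this exponent is optimal under the Strong Exponential Time Hypothesis.
The others have no output-polynomial algorithm unless $\cl{P}=\cl{NP}$.
\end{abstract}

\section{Introduction}

Suppose that a table with attributes \textsc{Employee} ($E$), \textsc{Office} ($O$), \textsc{Project} ($P$) and \textsc{Budget} ($B$) is obtained by merging three sources.
In two sources the employee determines the office, and in the third the project determines the budget.
If we encode every attribute by a block of propositional variables, then a table is a team, that is, a set of assignments.
The possible results of the merger are the teams satisfying
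\[
\dep{E,O}\vee\dep{E,O}\vee\dep{P,B},
\]
where $\vee$ is the split junction of dependence logic \cite{V07,YV16}.
Assume that we want to list these results as test data, small tables first.
The prospects look poor: by a theorem of Kontinen \cite{K13}, it is \cl{NP}-complete to recognise even one of them when the block length is part of the input.

The usual yardstick for such a listing task is the \emph{delay}, the time between two consecutive outputs \cite{JPY88}.
Problems in \cl{DelayP} have a delay polynomial in the input length.
For problems in \cl{IncP}, the delay may also grow polynomially with the number of earlier outputs.

Meier and Reinbold \cite{MR18} began the study of these classes in team semantics.
They consider the Poor Man's fragment, which consists of conjunctions of literals and dependence atoms, and list the satisfying teams with at most $k$ rows by increasing size with delay $\bigo(k^3|\varphi|)$.
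Their algorithm has two ingredients.
The first is that dependence atoms are invariant under flipping a column of the team.
The second is \emph{$2$-coherence}: a team is satisfying as soon as its subteams with at most two rows are.
Split junction destroys coherence and makes model checking \cl{NP}-complete \cite{EL12}.
Meier and Reinbold observe that the full logic admits no polynomial delay unless $\cl{P}=\cl{NP}$, and they leave the conjunction-free fragment open because it lacks coherence.

Coherence and the cost of model checking have since been studied in detail \cite{DKRV15,FKM25,BFH26}.
On the enumeration side, Haak et~al.\ \cite{HMMV20} treat fixed first-order formulas.
They obtain polynomial delay for inclusion logic, where model checking is tractable, and \cl{DelNP}-completeness for certain formulas of dependence logic.
To our knowledge, the known polynomial delay algorithms in team semantics all concern logics with tractable model checking.
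This raises the following question.
\begin{quote}
\emph{Does enumerating teams with polynomial delay require that a single team can be checked efficiently, or is the symmetry of flipping bits enough?}
\end{quote}

We show that, for the usual downward closed connectives, the symmetry is enough.
The satisfying teams of a formula without literals can be listed by increasing size such that a team with $k$ rows is followed by a delay of $\bigo(k^3|\varphi|^2)$.
The formula may nest conjunction, split junction, classical disjunction and intuitionistic implication arbitrarily, so that model checking is \cl{PSPACE}-hard.
The same bound holds for the conjunction-free fragment and for several others (Theorem~\ref{thm:delay}).
Like the polynomial delay algorithm of \cite{MR18}, ours uses exponential space.

We also show that, under standard hypotheses, the algorithm covers every operator fragment in which polynomially bounded teams can be listed with polynomial delay (Theorem~\ref{thm:main}).
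The classification has a middle case.
Propositional dependence logic without negated variables is in \cl{IncP}, but polynomial delay would solve CNF satisfiability on $N$ variables in time $2^{N/2}$ up to a polynomial factor.
This holds already for teams with two rows, where model checking is easy.
Capelli and Strozecki \cite{CS17} first separated \cl{DelayP} from \cl{IncP} for efficiently checkable solutions, using a padded problem and the Exponential Time Hypothesis.
See Mary \cite{M26} for recent lower bounds of a related kind for hypergraph transversals.

Our main tool is the trimmed M\"obius inversion of Bj\"orklund et~al.\ \cite{BHKK08}, which was developed for exponential time graph algorithms.
We apply it at every split junction of a formula at once, so that a team can be checked in polynomial time from data stored with earlier solutions.
Their algorithms, like the levelwise search of data mining \cite{MT97}, extend each set by elements of the universe.
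Here the universe of assignments is exponentially large, and it is the flipping of bits that allows us to avoid running through it.

\section{Preliminaries}

As in \cite{MR18}, we work with RAMs and store sets of teams in tries.
Following a pointer has unit cost; logarithmic costs would add a polynomial factor to our bounds.

\paragraph*{Team-based propositional logic}
Formulas are given by the grammar
\[
\varphi ::= 0\mid 1\mid x\mid\neg x\mid\dep{P,Q}\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\cvee\varphi\mid\varphi\to\varphi,
\]
where $x$ is a variable and $P,Q$ are finite sets of variables.
A \emph{team for $\varphi$} is a set of assignments $s\colon\var(\varphi)\to\{0,1\}$, which we also call \emph{rows}.
A \emph{$k$-team} has exactly $k$ rows.
Subformulas of $\varphi$ are evaluated on teams for $\varphi$.

\begin{definition}[Satisfaction]
Every team satisfies $1$, and only the empty team satisfies $0$. Moreover,
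\begin{alignat*}{2}
T&\models x &&\iff s(x)=1\text{ for all }s\in T,\\
T&\models \neg x &&\iff s(x)=0\text{ for all }s\in T,\\
T&\models \dep{P,Q} &&\iff \text{any two rows of $T$ that agree on $P$ agree on $Q$},\\
T&\models \alpha\wedge\beta &&\iff T\models\alpha\text{ and }T\models\beta,\\
T&\models \alpha\vee\beta &&\iff T=R\cup R'\text{ for some }R\models\alpha\text{ and }R'\models\beta,\\
T&\models \alpha\cvee\beta &&\iff T\models\alpha\text{ or }T\models\beta,\\
T&\models \alpha\to\beta &&\iff \text{every }R\subseteq T\text{ with }R\models\alpha\text{ satisfies }\beta.
\end{alignat*}
\end{definition}

Three standard facts follow by induction on formulas.
The empty team satisfies every formula.
Every formula is \emph{downward closed}, that is, subteams of satisfying teams are satisfying.
On singletons, dependence atoms are true, $\vee$ and $\cvee$ are ordinary disjunction, and $\to$ is material implication.

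Let $\mathrm{Op}:=\{\pos,\ngt,\dpa,\wedge,\vee,\cvee,\to\}$, where the first three symbols stand for the atoms $x$, $\neg x$ and $\dep{P,Q}$.
For $B\subseteq\mathrm{Op}$, the fragment $\frag(B)$ consists of the formulas built from $0$, $1$ and the operators in $B$.
Thus the Poor Man's fragment is $\frag(\pos,\ngt,\dpa,\wedge)$.
Exchanging $x$ and $\neg x$ throughout a formula and complementing all rows preserves satisfaction.
We refer to this as \emph{duality}.

\paragraph*{Enumeration problems}
An enumeration algorithm outputs the set $\sol(z)$ of solutions of an instance $z$ without repetition.
Its \emph{$i$-th delay} is the time from the $i$-th output (or the start, if $i=0$) to the next output or to termination.
The classes \cl{DelayP} and \cl{IncP} require the $i$-th delay to be polynomial in $|z|$ and in $|z|+i$, respectively.
In \cl{DelayFPT}, the bound for \cl{DelayP} may be multiplied by a computable function of a parameter.
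An algorithm is \emph{output-polynomial} if its total time is polynomial in $|z|+|\sol(z)|$.
Every \cl{IncP}-algorithm is output-polynomial.

We use the Strong Exponential Time Hypothesis (SETH) \cite{IP01} only through the following consequence: for no $\varepsilon>0$ can satisfiability of CNF formulas $F$ with $N$ variables be decided in time $2^{(1-\varepsilon)N}|F|^{\bigo(1)}$.

\paragraph*{Flipping bits}
We identify assignments with vectors over $\mathbb{F}_2$.
The unit vector of a variable $x$ is $e_x$, and $\vec0$ and $\vec1$ are the constant assignments.
The team $e_x+T:=\{e_x+s:s\in T\}$ arises from $T$ by a \emph{column flip}.
The following lemma extends the invariance observed in \cite{MR18}.

\begin{lemma}\label{lem:flip}
If neither of the literals $x$ and $\neg x$ is a subformula of $\psi$, then $T\models\psi$ if and only if $e_x+T\models\psi$.
\end{lemma}
\begin{proof}
The flip changes neither the other columns nor the set of variables on which two rows agree.
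This settles the atoms.
The map $R\mapsto e_x+R$ is a bijection between the subteams of $T$ and those of $e_x+T$, and it commutes with unions.
Hence the claim passes through each connective.
\end{proof}

\section{Results}

We study the problems of \cite{MR18} for all fragments.
A \emph{size bound} is a polynomial time computable, polynomially bounded function $f\colon\mathbb N\to\mathbb N$ with $f(m)\ge2$ for all $m$.

\begin{problem}
Let $B\subseteq\mathrm{Op}$ and let $f$ be a size bound.
Given $\varphi\in\frag(B)$, the problem $\ET(B,f)$ asks for all teams $T$ for $\varphi$ with $T\models\varphi$ and $1\le|T|\le f(|\varphi|)$.
The problem $\ETS(B,f)$ asks for the same teams in order of non-decreasing cardinality.
\end{problem}

In the classification, upper bounds are proved for the ordered problem and lower bounds for the unordered one, so each applies to both.
For a given formula $\varphi$ we write $n:=|\var(\varphi)|\le|\varphi|$.
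We denote the set of its satisfying $k$-teams by $\sat k$ and put $t_k:=|\sat k|$.

\subsection{Enumeration with polynomial delay}

The algorithm has to check teams and it has to find them.
We treat these tasks in turn.

\subsubsection{Checking a team from its subteams}

Order the assignments as binary numbers.
Let $g$ map teams to integers, let $\sigma\in\{+1,-1\}$, and let $T=\{s_1<\dots<s_k\}$.
For $0\le i\le k$ we define
\[
g^\sigma_i(T):=\sum_{\{s_{i+1},\dots,s_k\}\subseteq R\subseteq T}\sigma^{|T\setminus R|}\,g(R),
\qquad g^\sigma(T):=g^\sigma_k(T).
\]
Thus $g^+$ and $g^-$ are the zeta and M\"obius transforms of $g$.
Let $[\psi](T)$ be $1$ if $T\models\psi$, and $0$ otherwise.
For $\psi=\alpha\vee\beta$ put
\[
h_\psi(T):=[\alpha]^+(T)\cdot[\beta]^+(T).
\]
The next lemma is the pointwise computation of cover numbers from \cite[Section~2]{BHKK08}.
We index the partial sums by the rows of $T$ instead of the elements of the universe, so that there are only $k+1$ of them.

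\begin{lemma}\label{lem:moebius}
Let $T=\{s_1<\dots<s_k\}$.
\begin{enumerate}
\item We have $g_0^\sigma(T)=g(T)$ and $g_i^\sigma(T)=g_{i-1}^\sigma(T)+\sigma\, g_{i-1}^\sigma(T\setminus\{s_i\})$ for $1\le i\le k$.
\item For $\psi=\alpha\vee\beta$ we have $T\models\psi$ if and only if $h_\psi^-(T)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) In the sum for $g_i^\sigma(T)$, the sets $R$ containing $s_i$ contribute $g_{i-1}^\sigma(T)$.
The first $i-1$ rows of $T\setminus\{s_i\}$ are $s_1,\dots,s_{i-1}$.
So the remaining sets $R$ are exactly those in the sum for $g_{i-1}^\sigma(T\setminus\{s_i\})$, where the exponent of $\sigma$ is smaller by one.

(ii) The number $h_\psi(R)$ counts the pairs $(A,A')$ of subteams of $R$ with $A\models\alpha$ and $A'\models\beta$.
Such a pair of subteams of $T$ therefore contributes $\sum_{A\cup A'\subseteq R\subseteq T}(-1)^{|T\setminus R|}$ to $h_\psi^-(T)$.
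This sum is $1$ if $A\cup A'=T$, and $0$ otherwise.
\end{proof}

\begin{example}
Let $\psi:=\dep{\emptyset,\{x\}}\vee\dep{\emptyset,\{y\}}$.
The function $h_\psi$ is $1$ on the empty team, $4$ on singletons, $12$ on pairs at distance one, $9$ on pairs at distance two, $25$ on $3$-teams and $49$ on the full team.
Hence
\[
h_\psi^-(\{00,01,10\})=25-33+12-1=3,\qquad
h_\psi^-(\{00,01,10,11\})=49-100+66-16+1=0.
\]
The full team fails although all its proper subteams satisfy $\psi$.
In particular, $\psi$ is not $2$-coherent.
\end{example}

\begin{definition}[Record]
The \emph{record} of a $k$-team $T$ for $\varphi$ consists of the values $[\psi](T)$ for all subformulas $\psi$ of $\varphi$ and, for each subformula $\psi=\alpha\vee\beta$, the numbers
\[
[\alpha]^+_i(T),\qquad[\beta]^+_i(T),\qquad(h_\psi)^-_i(T)\qquad(0\le i\le k).
\]
\end{definition}

These numbers have absolute value at most $8^k$, and hence $\bigo(k)$ bits.
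All entries in the record of the empty team are $1$.
The following lemma takes the place of coherence.

\begin{lemma}\label{lem:check}
Let $k\ge1$, and suppose that all teams in $\sat{k-1}$ are stored in a trie together with their records.
Given a $k$-team $T$, one can decide whether $T\models\varphi$, and if so compute the record of $T$, in time $\bigo(k^2|\varphi|)$.
\end{lemma}
\begin{proof}
Sort $T$ and look up the $k$ teams $T\setminus\{s\}$ with $s\in T$.
This takes time $\bigo(k^2n)$.
If one of them is missing, then $T\not\models\varphi$ by downward closure.
Otherwise we have their records, and we process the subformulas $\psi$ of $\varphi$ bottom-up.

An atom $\psi$ is evaluated directly in time $\bigo(k^2|\psi|)$, and $\wedge$ and $\cvee$ take constant time.
Every proper subteam of $T$ lies in some $T\setminus\{s\}$.
So $T\models\alpha\to\beta$ holds if and only if $[\alpha](T)\le[\beta](T)$ and all teams $T\setminus\{s\}$ satisfy $\alpha\to\beta$.
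This is read off in time $\bigo(k)$.

Finally, let $\psi=\alpha\vee\beta$.
Starting from $[\alpha](T)$ and $[\beta](T)$, Lemma~\ref{lem:moebius}(i) and the stored records yield $[\alpha]_i^+(T)$ and $[\beta]_i^+(T)$ for $i=0,\dots,k$.
One multiplication gives $h_\psi(T)$.
The same recurrence then yields $(h_\psi)^-_i(T)$ for $i=0,\dots,k$, and Lemma~\ref{lem:moebius}(ii) gives $[\psi](T)$.
We have used $3k$ additions and one multiplication of numbers with $\bigo(k)$ bits, which takes time $\bigo(k^2)$.
\end{proof}

\subsubsection{Reaching all teams by flipping bits}

We cannot afford to try all $2^n$ extensions of each satisfying team.
Instead, we extend it by a few fixed rows and find the other teams of the new size by local changes.

\begin{definition}[Seed set]
A \emph{cell flip} replaces a row $s$ of a team $T$ by a row $s+e_x\notin T$.
Two teams are \emph{neighbours} if one arises from the other by a column flip or a cell flip.
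A set $S$ of assignments is a \emph{seed set} for $\varphi$ if every non-empty team $T\models\varphi$ is the start of a sequence of satisfying teams, each a neighbour of the previous one, whose last team contains a row from $S$.
\end{definition}

Both kinds of flip are reversible and preserve cardinality.
A $k$-team has at most $(k+1)n$ neighbours.

\begin{lemma}\label{lem:literals}
Let $\varphi\in\frag(\mathrm{Op})$, and let $X$ be the set of variables that occur in literals of $\varphi$.
The $2^{|X|}$ assignments that vanish outside $X$ form a seed set for $\varphi$.
\end{lemma}
\begin{proof}
Take a row $s$ of a satisfying team and flip, one after another, the columns $x\notin X$ with $s(x)=1$.
By Lemma~\ref{lem:flip}, all teams on the way satisfy $\varphi$.
\end{proof}

In the following fragments we can do with two seeds, however many literals occur.

\begin{lemma}\label{lem:seeds}
A seed set with at most two elements can be computed in linear time for the formulas of each of the following fragments:
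\begin{enumerate}
\item the literal-free fragment $\frag(\dpa,\wedge,\vee,\cvee,\to)$,
\item the Poor Man's fragment $\frag(\pos,\ngt,\dpa,\wedge)$,
\item the conjunction-free fragment $\frag(\pos,\ngt,\dpa,\vee,\cvee)$,
\item $\frag(\pos,\dpa,\wedge,\cvee)$ and $\frag(\ngt,\dpa,\wedge,\cvee)$,
\item $\frag(\pos,\wedge,\vee,\cvee)$ and $\frag(\ngt,\wedge,\vee,\cvee)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T$ be a non-empty team with $T\models\varphi$.
In (iv) and (v) it suffices by duality to treat positive literals.

(i) By Lemma~\ref{lem:literals}, $\{\vec0\}$ is a seed set.

(ii) Let $s^*$ set exactly those variables to $1$ that occur as positive literals.
Every row of a satisfying team makes all literals of $\varphi$ true.
So $s^*$ is the only seed from Lemma~\ref{lem:literals} that can belong to a satisfying team, and $\{s^*\}$ is a seed set.

(iii) We show that $\{\vec0,\vec1\}$ is a seed set.
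Since $\vee$ distributes over $\cvee$, the formula $\varphi$ is equivalent to a classical disjunction of formulas each of which is a split junction of atoms and constants.
This normal form need not be computed.
Choose a disjunct $\rho$ with $T\models\rho$.
It is enough to reach a seed through teams that satisfy $\rho$.
If $\rho$ contains no literal, column flips lead to a team containing $\vec0$, by Lemma~\ref{lem:flip}.

Suppose that $\rho$ contains a positive literal $x$.
Then $\rho$ is equivalent to $x\vee\rho'$ for some $\rho'$, possibly $\rho'=0$.
By downward closure, a team satisfies $\rho$ if and only if its subteam of rows with $x=0$ satisfies $\rho'$.
If no row of $T$ has $x=1$, change the value of $x$ in an arbitrary row.
This is a cell flip, and it only shrinks the subteam with $x=0$.
Now choose, among the rows with $x=1$, one with the most ones, and change its zeros to ones one at a time.
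By this choice the changed row never coincides with another row, so each step is a cell flip.
The subteam with $x=0$ is untouched, and we arrive at a team containing $\vec1$.
If $\rho$ contains a negative literal, the dual argument leads to $\vec0$.

(iv) The truth of $\varphi$ in $T$ is a monotone function of the truth values of its atoms in $T$.
Fix a row $s\in T$ and suppose that $s(x)=0$.
Then the atom $x$ is false in $T$, and flipping the column $x$ changes the truth value of no other atom.
Hence $e_x+T\models\varphi$.
Repeating this step turns $s$ into $\vec1$, so $\{\vec1\}$ is a seed set.

(v) Let $\pi$ map assignments to assignments with $\pi(s)\ge s$ in every coordinate.
For each formula $\psi$ of the fragment, $R\models\psi$ implies $\pi(R)\models\psi$.
Indeed, this is clear for constants and positive literals, it is inherited by $\wedge$ and $\cvee$, and for $\vee$ it follows from $\pi(R\cup R')=\pi(R)\cup\pi(R')$.
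Now choose a row of $T$ with the most ones and change its zeros to ones one at a time.
Each step is a cell flip and preserves $\varphi$, so $\{\vec1\}$ is a seed set.
\end{proof}

\subsubsection{The algorithm}

Algorithm~\ref{alg} keeps a list $L_k$ of satisfying $k$-teams and their records, indexed by a trie.
It uses two procedures.
\begin{itemize}
\item $\Try(T)$ does nothing if $T$ is in $L_{|T|}$. Otherwise it checks $T$ by Lemma~\ref{lem:check} and, if $T\models\varphi$, appends $T$ and its record to $L_{|T|}$.
\item $\Tick$ counts its calls within the current phase $k$. On call number $2j-1$ it outputs the $j$-th team of $L_k$, and on even calls it outputs nothing.
\end{itemize}
Traversing a graph of solutions and holding solutions back to even out the delay are standard techniques; see, for instance, \cite{SS02} and \cite{CS17}.
We need two passes per phase because a $(k+1)$-team can be checked only after all of $\sat k$ is known.

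\begin{algorithm}[ht]
\caption{Enumerating satisfying teams from a seed set}\label{alg}
\KwIn{a formula $\varphi$ and a non-empty seed set $S$ for $\varphi$}
\KwOut{all non-empty teams satisfying $\varphi$, by increasing size}
$L_0\leftarrow$ the empty team with its record; $L_1\leftarrow$ the empty list; $k\leftarrow1$\;
\lForEach{$s\in S$}{$\Try(\{s\})$}
\While(\tcp*[f]{phase $k$}){$L_k$ is not empty}{
  $L_{k+1}\leftarrow$ the empty list\;
  \ForEach(\tcp*[f]{first pass}){$T$ in $L_k$, including teams appended meanwhile}{
    \Tick\;
    \lForEach{neighbour $T'$ of $T$}{$\Try(T')$}
  }
  \ForEach(\tcp*[f]{second pass}){$T$ in $L_k$}{
    \Tick\;
    \lForEach{$s\in S\setminus T$}{$\Try(T\cup\{s\})$}
  }
  $k\leftarrow k+1$\;
}
\end{algorithm}

We call the treatment of one team in one pass a \emph{round}.

\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg} outputs every non-empty satisfying team exactly once, by increasing size.
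Its $0$-th delay is $\bigo(|S||\varphi|)$.
Each round of phase $k$, and the delay following a $k$-team, take time $\bigo((kn+|S|)\,k^2|\varphi|)$.
\end{lemma}
\begin{proof}
We claim that whenever the condition of the while loop is tested, $L_{k-1}$ holds exactly $\sat{k-1}$, and $L_k$ holds exactly the teams of $\sat k$ that meet $S$.
This is true for $k=1$.
Assume that it holds for $k$.
Then Lemma~\ref{lem:check} applies throughout the first pass, which therefore closes $L_k$ under taking satisfying neighbours.
As $S$ is a seed set and flips are reversible, $L_k$ equals $\sat k$ afterwards.
Hence Lemma~\ref{lem:check} also applies in the second pass.
Every team tried there meets $S$.
Conversely, if $T'\in\sat{k+1}$ contains $s\in S$, then $T'\setminus\{s\}\in\sat k$ by downward closure, so $T'$ is tried.
This proves the claim for $k+1$.

If the loop ends at $k$, then no team in $\sat k$ meets $S$.
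So $\sat k$ is empty, and by downward closure there are no larger satisfying teams.

Phase $k$ has $2t_k$ rounds.
At the start of round $r$, the list $L_k$ has at least $\min(r,t_k)$ entries.
Thus its $j$-th entry exists in round $2j-1$, and each team of $\sat k$ is output exactly once.
An output in phase $k$ is followed by two rounds of that phase and then by the next output or by termination.
A round calls $\Try$ at most $(k+1)n+|S|$ times, and each call costs $\bigo(k^2|\varphi|)$.
Before the first output there are only $|S|$ calls, all on singletons.
\end{proof}

\begin{theorem}\label{thm:delay}
Let $\frag(B)$ be contained in one of the fragments of Lemma~\ref{lem:seeds}.
The non-empty satisfying teams of $\varphi\in\frag(B)$ can be enumerated by increasing size such that a $k$-team is followed by a delay of $\bigo(k^3|\varphi|^2)$.
In particular, $\ETS(B,f)\in\cl{DelayP}$ for every size bound $f$, and the variant parametrised by the maximal team size is in \cl{DelayFPT}.
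\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:seeds} and~\ref{lem:alg}.
If the team size is bounded, stop after the corresponding phase.
\end{proof}

Some dependence on $k$ is unavoidable in this order, already for the Poor Man's fragment \cite{MR18}.
For the full logic we obtain the following.

\begin{corollary}\label{cor:full}
Let $\varphi\in\frag(\mathrm{Op})$.
\begin{enumerate}
\item If $\ell$ variables occur in literals of $\varphi$, then the satisfying teams with at most $k$ rows can be enumerated by increasing size with delay $\bigo((kn+2^\ell)\,k^2|\varphi|)$.
\item Given $\varphi$ and a team $U$, the satisfying subteams of $U$ can be enumerated by increasing size with delay polynomial in $|\varphi|+|U|$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from Lemmas~\ref{lem:literals} and~\ref{lem:alg}.
For (ii), take $S:=U$ and omit the calls of $\Try$ in the first pass.
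By induction, $L_k$ then holds all satisfying $k$-subteams of $U$ at the start of phase $k$.
This suffices for Lemma~\ref{lem:check}, which looks up only subteams of the team being checked.
\end{proof}

Part (ii) uses only that the atoms hold in the empty team, are downward closed and can be checked in polynomial time.
It therefore applies to quantifier-free first-order dependence logic over finite structures.
For a fixed formula, the team of all assignments has polynomial size.
Hence the problem of enumerating all satisfying teams studied in \cite{HMMV20} has polynomial delay for every quantifier-free formula of dependence logic, including Kontinen's formula from the introduction.

\subsubsection{The cost of checking a single team}

We now confirm that Theorem~\ref{thm:delay} covers fragments with intractable model checking.
Hardness results of this kind are known for dependence logic \cite{EL12,K13} and for inquisitive logic \cite{GC24}.
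We give short proofs that respect our restrictions on literals.

\begin{proposition}\label{prop:mc}
Given $\varphi$ and $T$, deciding $T\models\varphi$ is
\begin{enumerate}
\item \cl{NP}-hard for $\frag(\dpa,\vee)$,
\item \cl{NP}-hard for $\frag(\pos,\wedge,\vee,\cvee)$,
\item \cl{PSPACE}-hard for $\frag(\dpa,\wedge,\cvee,\to)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $F$ be a CNF formula with $N$ variables and no tautological clause.
The team has $N+1$ rows for each clause $C$.
For each variable $y$ of $F$ take a new, sufficiently long block $Q_y$ of variables.
On $Q_y$, a row of $C$ carries a code for \emph{true} if $y\in C$, a code for \emph{false} if $\neg y\in C$, and otherwise a code used by no other row.
A further block $I$ gives each row its own number.
Consider
\[
\bigvee_y\dep{\emptyset,Q_y}\ \vee\ \dep{\emptyset,I},
\]
and add one more row for each clause, so that each has $N+2$ rows.
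The formula says that the team is covered by choosing one code in each block.
A satisfying assignment of $F$ provides such a choice.
Conversely, the choices other than \emph{true} and \emph{false} cover at most $N+1$ rows in total.
So in a cover, each clause has a row that is covered by a truth value, and the chosen truth values satisfy $F$.

(ii) Let $G=(W,E)$ be a graph with at least two vertices, and let $1\le c\le|W|$. Put
\[
\iota:=\bigwedge_{uv\in E}(x_u\cvee x_v),\qquad
\varphi_{G,c}:=\bigwedge_{u\ne v}(x_u\vee x_v)\ \wedge\ (\underbrace{\iota\vee\dots\vee\iota}_{c}).
\]
The first conjunction says that each row has at most one zero, that is, that the team is contained in $U_G:=\{\vec1\}\cup\{\vec1+e_{x_v}:v\in W\}$.
A team $T\subseteq U_G$ satisfies $\iota$ if and only if the set $\{v:\vec1+e_{x_v}\in T\}$ is independent.
Hence $U_G\models\varphi_{G,c}$ if and only if $G$ is $c$-colourable.

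(iii) Let $\theta(y_1,\dots,y_m)$ be a CNF formula with $m$ even.
Call $w\in\{0,1\}^m$ \emph{good} if it satisfies $\theta$, and call a shorter word $w$ good if neither $w0$ nor $w1$ is good.
The empty word is good if and only if $\forall y_1\exists y_2\cdots\forall y_{m-1}\exists y_m\,\theta$ holds, and this is \cl{PSPACE}-hard to decide.

For each of the $2m$ literals $\lambda$ take variables $u_\lambda,v_\lambda$ and the two rows $e_{u_\lambda}$ and $e_{u_\lambda}+e_{v_\lambda}$.
Let $T$ consist of these $4m$ rows, let $P$ be the set of all $u_\lambda$, and put $a_\lambda:=\dep{P,\{v_\lambda\}}$.
A subteam $R\subseteq T$ satisfies $a_\lambda$ if and only if it misses a row of $\lambda$.
Write $A(R):=\{\lambda:R\models a_\lambda\}$.
As $R'$ ranges over the subteams of $R$, the set $A(R')$ ranges over all supersets of $A(R)$.

Let $\chi_m$ arise from $\theta$ by writing $a_\lambda$ for $\lambda$ and $\cvee$ for disjunction.
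For $j=m,\dots,1$ put
\[
\delta_j:=a_{y_j}\cvee a_{\neg y_j},\qquad \chi_{j-1}:=(\delta_j\wedge\chi_j)\to\eta_j,
\]
where $\eta_j$ is the classical disjunction of all $a_{y_l}\wedge a_{\neg y_l}$ with $l\le j$ and all $\delta_l$ with $l>j$.
For $w\in\{0,1\}^j$, let $A_w$ be the set of the $j$ literals made true by $w$.
We claim that a team $R\subseteq T$ with $A(R)=A_w$ satisfies $\chi_j$ if and only if $w$ is good.

This is clear for $j=m$.
Let $|w|=j-1$ and $A(R)=A_w$.
Then $R$ violates $\chi_{j-1}$ if and only if some $R'\subseteq R$ satisfies $\delta_j$, violates $\eta_j$ and satisfies $\chi_j$.
The first two conditions say exactly that $A(R')$ is $A_{w0}$ or $A_{w1}$, and both values occur.
By induction, $R$ violates $\chi_{j-1}$ if and only if $w0$ or $w1$ is good.
This proves the claim.
Since $A(T)=\emptyset$, we have $T\models\chi_0$ if and only if the empty word is good.
\end{proof}

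\subsection{Fragments with incremental delay}

The set of all satisfying assignments is always a seed set.
It may be exponentially large, but its elements are themselves solutions.
So only the classical task of finding them can stand in the way of incremental delay.

\begin{lemma}\label{lem:inc}
Suppose that the satisfying singletons of formulas in $\frag(B)$ can be enumerated with polynomial delay, and let $f$ be a size bound.
Then $\ETS(B,f)$ has an algorithm whose $i$-th delay is $(i+1)\,|\varphi|^{\bigo(1)}$.
\end{lemma}
\begin{proof}
Compute the satisfying singletons $\{s_1\},\dots,\{s_t\}$, and output those of odd index as they are found.
If $t=0$, stop.
Otherwise $S:=\{s_1,\dots,s_t\}$ is a seed set, since by downward closure it contains every row of every satisfying team.
Run Algorithm~\ref{alg} up to phase $f(|\varphi|)$, trying the seeds in the given order, and suppress the outputs of odd index in phase~$1$.

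Each delay consists of at most two delays of the enumeration of singletons, the initialisation of Algorithm~\ref{alg}, and four rounds.
When Algorithm~\ref{alg} starts, at least $t/2$ teams have been output.
So $|S|\le2i$ in every delay to which it contributes, and the bound follows from Lemma~\ref{lem:alg}.
\end{proof}

\begin{theorem}\label{thm:inc}
Let $B\subseteq\{\pos,\dpa,\wedge,\vee,\cvee\}$ and let $f$ be a size bound.
Then $\ETS(B,f)$ has an \cl{IncP}-algorithm with total time $(|\sol(\varphi)|+1)^2\,|\varphi|^{\bigo(1)}$.
\end{theorem}
\begin{proof}
On singletons, $\varphi$ is a monotone Boolean formula.
A partial assignment therefore extends to a satisfying one if and only if its completion by ones is satisfying.
Backtracking with this test has polynomial delay, and Lemma~\ref{lem:inc} applies.
\end{proof}

Next we show that the exponent $2$ cannot be lowered under SETH.
We split the variables of a CNF formula into two halves, as in Williams' reduction to orthogonal vectors \cite{W05}.
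The difficulty is monotonicity: changing zeros to ones in a satisfying row gives further solutions, which the algorithm could use to pay for its work.
We keep their number small by encoding logarithmically many truth values with a single zero.

\begin{lemma}\label{lem:seth}
Given a CNF formula $F$ with $N\ge2$ variables, one can construct in polynomial time a formula $\varphi\in\frag(\pos,\dpa,\wedge,\vee)$ such that
\begin{enumerate}
\item $t_k=0$ for all $k\ge3$,
\item $t_2>0$ if and only if $F$ is satisfiable,
\item $t_1\le 11N\cdot2^{N/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $b:=\lceil\log_2N\rceil$ and $r:=\lceil N/(2b)\rceil$.
After adding unused variables, divide the variables of $F$ into $2r$ blocks of size $b$.
The formula $\varphi$ has the variables
\[
V:=\{x_{j,w}:1\le j\le2r,\ w\in\{0,1\}^b\}.
\]
We say that a row $s$ \emph{selects} $w$ for block $j$ if $s(x_{j,w})=0$.
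For a clause $C$, let $P_C$ be the set of all $x_{j,w}$ such that assigning $w$ to block $j$ makes a literal of $C$ true.
Define
\begin{gather*}
\lambda:=\dep{\emptyset,V}\wedge\bigwedge_{j>r}\bigwedge_w x_{j,w},\qquad
\rho:=\dep{\emptyset,V}\wedge\bigwedge_{j\le r}\bigwedge_w x_{j,w},\\
\varphi:=\bigwedge_j\bigwedge_{w\ne w'}(x_{j,w}\vee x_{j,w'})\ \wedge\ (\lambda\vee\rho)\ \wedge\ \bigwedge_C\dep{P_C,V}.
\end{gather*}
As $2^b<2N$, this formula has polynomial length.
Its first part says that each row selects at most one value for each block.
Call such a row \emph{left} if it selects only for blocks $j\le r$, and \emph{right} if it selects only for blocks $j>r$.
The atom $\dep{\emptyset,V}$ holds exactly in teams with at most one row.
So $\lambda\vee\rho$ says that the team is the union of at most one left row and at most one right row.
This gives (i).

For distinct rows $s,s'$, the team $\{s,s'\}$ satisfies $\dep{P_C,V}$ if and only if the rows differ on $P_C$.
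If $s$ is left and $s'$ is right, they have no common zero.
They then differ on $P_C$ if and only if one of them selects a value that makes $C$ true.
Hence the selections of a satisfying $2$-team form a partial assignment that satisfies every clause of $F$.
Conversely, the two halves of a satisfying assignment of $F$ define a left and a right row, which are distinct and together satisfy $\varphi$.
This gives (ii).

Each satisfying singleton consists of a left or a right row.
Using $r\le N\le2^b<2N$ and $rb\le N/2+b$, we obtain
\[
t_1\le2(2^b+1)^r=2\cdot2^{rb}(1+2^{-b})^r\le2e\cdot2^{N/2+b}\le11N\cdot2^{N/2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:seth}
Let $\{\pos,\dpa,\wedge,\vee\}\subseteq B$, let $f$ be a size bound, and let $\gamma\ge1$ be rational.
If $\ET(B,f)$ can be solved in total time $(|\sol(\varphi)|+1)^\gamma\,|\varphi|^{\bigo(1)}$, then satisfiability of CNF formulas $F$ with $N$ variables can be decided in time $2^{\gamma N/2}|F|^{\bigo(1)}$.
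\end{theorem}
\begin{proof}
Let the total time be at most $(|\sol(\varphi)|+1)^\gamma\, p(|\varphi|)$ for a polynomial $p$.
Run the algorithm on the formula of Lemma~\ref{lem:seth} for $(11N\cdot2^{N/2}+1)^\gamma\, p(|\varphi|)$ steps.
If $F$ is unsatisfiable, the algorithm terminates within this time and outputs no $2$-team.
If $F$ is satisfiable, it cannot terminate without having output a $2$-team, because $f\ge2$.
\end{proof}

The theorem includes the constant bound $f=2$, so SETH also excludes \cl{DelayFPT} with the team size as the parameter.
Since $\dep{P,V}$ is equivalent to $\bigwedge_{x\in V}\dep{P,\{x\}}$, atoms with a single dependent variable suffice.

\subsection{The classification}

\begin{theorem}\label{thm:main}
Let $B\subseteq\mathrm{Op}$ and let $f$ be a size bound.
The following holds for both $\ET(B,f)$ and $\ETS(B,f)$.
\begin{enumerate}
\item Suppose that $B$ contains one of the sets
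\[
\{\pos,\ngt,\wedge,\vee\},\qquad\{\pos,\ngt,\wedge,\cvee\},\qquad\{\pos,\to\},\qquad\{\ngt,\to\}.
\]
Then the problem has no output-polynomial algorithm if $\cl{P}\ne\cl{NP}$, and it is in \cl{IncP} if $\cl{P}=\cl{NP}$.
\item Otherwise, suppose that $B$ contains $\{\pos,\dpa,\wedge,\vee\}$ or $\{\ngt,\dpa,\wedge,\vee\}$.
Then the problem is in \cl{IncP} with total time $(|\sol(\varphi)|+1)^2\,|\varphi|^{\bigo(1)}$.
Under SETH, no exponent smaller than $2$ is possible, and in particular the problem is not in \cl{DelayP}.
\item In all other cases the problem is in \cl{DelayP}.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By downward closure, a formula has a solution if and only if it has a satisfying singleton.
On singletons, each of the four sets expresses every CNF formula with linear overhead.
For the last two sets, write $\alpha\to0$ for negation, $(\alpha\to0)\to\beta$ for disjunction and $(\alpha\to(\beta\to0))\to0$ for conjunction.
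An output-polynomial algorithm terminates in polynomial time when there is no solution, and so decides satisfiability.
If $\cl{P}=\cl{NP}$, backtracking with a satisfiability test lists the singletons with polynomial delay, and Lemma~\ref{lem:inc} applies.

(ii) Since (i) does not apply, $B$ contains neither $\to$ nor both kinds of literals.
By duality we may assume $\{\pos,\dpa,\wedge,\vee\}\subseteq B\subseteq\{\pos,\dpa,\wedge,\vee,\cvee\}$.
Now apply Theorems~\ref{thm:inc} and~\ref{thm:seth}.

(iii) By Theorem~\ref{thm:delay}, it suffices to place $\frag(B)$ in a fragment of Lemma~\ref{lem:seeds}.
If $B$ contains neither $\pos$ nor $\ngt$, we are in the literal-free fragment.
Otherwise $B$ does not contain $\to$.
If it lacks $\wedge$, we are in the conjunction-free fragment, and if it lacks both $\vee$ and $\cvee$, we are in the Poor Man's fragment.
In the remaining case $B$ contains $\wedge$ and a disjunction, and hence exactly one kind of literal.
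As (ii) does not apply, $B$ lacks $\vee$ or $\dpa$.
These are cases (iv) and (v) of Lemma~\ref{lem:seeds}.
\end{proof}

The three cases comprise $54$, $4$ and $70$ sets $B$, respectively.

\subsection{Limits of the approach}

Algorithm~\ref{alg} lists subteams before their superteams, outputs all symmetric copies of a team, and relies on downward closure.
Unless $\cl{P}=\cl{NP}$, none of these features can be given up in general.

In the \emph{lexicographical order} of \cite{MR18}, teams are compared as increasing sequences of rows, and a proper prefix comes first.
The \emph{orbit} of a team consists of the teams obtained from it by column flips.
\emph{Boolean negation} is defined by $T\models{\sim}\alpha\iff T\not\models\alpha$.

\begin{proposition}\label{prop:limits}
Assume $\cl{P}\ne\cl{NP}$, and consider teams restricted by a size bound $f$.
\begin{enumerate}
\item If $f(m)\ge m$ for all $m$, then enumeration in lexicographical order is not in \cl{IncP} for $\frag(\pos,\wedge,\vee,\cvee)$.
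\item No output-polynomial algorithm lists one satisfying team from each orbit for $\frag(\dpa,\wedge,\cvee)$.
\item No output-polynomial algorithm lists the satisfying teams for the extension of $\frag(\dpa,\wedge,\cvee)$ by Boolean negation, although its formulas are invariant under column flips.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Take $\varphi_{G,c}$ and $U_G$ from the proof of Proposition~\ref{prop:mc}.
All solutions are subteams of $U_G$, and $|U_G|\le|\varphi_{G,c}|$.
The lexicographically first $|U_G|$ non-empty subteams of $U_G$ are its initial segments.
So $U_G$ is among the first $|U_G|$ outputs if $G$ is $c$-colourable, and otherwise it is never output.

(ii) Let $F$ be a CNF formula with variable set $V$ and no empty clause.
Obtain $\varphi_F$ from $F$ by writing $\dep{\{y\},V}$ for a literal $y$, $\dep{\emptyset,\{y\}}$ for a literal $\neg y$, and $\cvee$ for disjunction.
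For $s\ne s'$ we have $\{s,s'\}\models\varphi_F$ if and only if $s+s'$ satisfies $F$.
All singletons satisfy $\varphi_F$, and they form one orbit.
By downward closure, there is a second orbit of solutions if and only if $F$ is satisfiable.
An output-polynomial algorithm would decide this in polynomial time.

(iii) The formula $\varphi_F\wedge{\sim}\dep{\emptyset,V}$ has a solution if and only if $F$ is satisfiable.
\end{proof}

\section{Conclusion}

Coherence, and tractable model checking in general, is not needed for enumerating teams of polynomially bounded size with polynomial delay.
The subteams of a satisfying team are solutions themselves, and their records suffice to check it.
What matters is whether new rows can be found, and for this the bit flips of Meier and Reinbold, supplemented by flips of single cells, are enough.
Under SETH, they give polynomial delay in every operator fragment that admits it.

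We leave three questions open.
First, can the fragments with split junction in Theorem~\ref{thm:delay} be enumerated with polynomial delay in polynomial space?
For a graph $G$ with $N$ vertices, the formula $\varphi_{G,c}$ has fewer than $2^{N+1}$ solutions.
A positive answer for $\frag(\pos,\wedge,\vee,\cvee)$ would therefore compute the chromatic number in time $2^NN^{\bigo(1)}$ and polynomial space, whereas the algorithm of \cite{BHK09} with this running time needs exponential space.
Second, Proposition~\ref{prop:limits}(ii) uses classical disjunction.
Can one list one team from each orbit with polynomial delay for plain conjunctions of dependence atoms?
Third, can polynomial delay in case (ii) of Theorem~\ref{thm:main} be excluded under the Exponential Time Hypothesis alone?

\end{document}
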